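# DIMENSION THRESHOLDS IN THE INVARIANCE PRINCIPLES FOR MULTIVARIATE EMPIRICAL AND RANK ORDER PROCESSES

Claude

*Autonomous unpublished manuscript*

The sequential empirical process and the rank order process are studied when the dimension $k$ grows with the sample size $n$. For i.i.d. observations with independent continuous components, both can be coupled with their Gaussian counterparts with uniform error tending to zero if $k\le 2^{\sqrt{\log_2 n}}(\log n)^{-A}$. The error of every coupling tends to infinity if $k\ge 2^{\sqrt{\log_2 n}}(\log n)^{A}$. Here $A$ is an absolute constant. In the same model, under the weights $(s\prod t_i(1-\prod t_i))^\nu$, $0<\nu<\frac12$, the threshold is $c_\nu\log n$ with an explicit $c_\nu$. For nonstationary observations with continuous marginals, arbitrarily dependent components and $\beta$-mixing coefficients $O(m^{-a})$, $a>1$, the condition $k=o(\log^3n/(\log\log n)^6)$ is shown to suffice for the empirical process, and under a smoothness condition and without ties for the rank order process.

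*AMS 2020 subject classifications.* Primary 60F17, 62G30; Secondary 41A46.
*Key words and phrases.* Invariance principle, growing dimension, rank order process, empirical copula, weighted metrics, Kolmogorov width.

**1. Introduction.** For fixed dimension $k$, Rüschendorf [20] obtained limit laws of multivariate rank statistics from invariance principles for the sequential empirical process and the rank order process, in the uniform and in weighted metrics. Later developments include Segers [21] and Berghaus, Bücher and Volgushev [3]. The published rates of Gaussian approximation known to us for general $k$ have the form $n^{-c/k}$ up to logarithms; cf. Csörgő and Horváth [9], Massart [17], Rio [19], Cattaneo and Yu [7] and, for mixing sequences, Dedecker, Merlevède and Rio [10]. Such rates give nothing once $k$ is of order $\log n$. Larger $k$ has been reached for the supremum alone (Chernozhukov, Chetverikov and Kato [8]) and for margins of bounded dimension (Bücher and Pakzad [6]).

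We ask how fast $k$ may grow if the whole process is to be approximated, and with it every Lipschitz functional. For i.i.d. observations with independent continuous components, which is the null hypothesis of rank tests for independence, the answer is $\log_2k\sim(\log_2n)^{1/2}$. Equivalently, the invariance principle requires

$$n=k^{(1+o(1))\log_2k}$$

observations. No polynomial sample size is enough.

Section 2 contains a coupling theorem for function classes lying close to an $N$-dimensional space. It needs a sample size only linear in $N$, and this is what makes the constant in the exponent exact.

Section 3 treats the independence model. If $k/\log n\to\infty$ and $k=n^{o(1)}$, the smallest possible expected coupling error is, for both processes,

$$k^{1/2}\,2^{-(1+o(1))p/2},\qquad p=\frac{\log n}{\log(k/\log n)}.$$

A more precise form locates the threshold for $k$ within a power of $\log n$. The obstruction is that the Gaussian limit has more independent interactions of order $p$ than the sample has bits.

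Section 4 keeps this model and passes to the weighted metrics of [20]. In fixed dimension they require no additional assumption. In growing dimension each of them lowers the threshold to an explicit multiple of $\log n$.

In Section 5 the observations are nonstationary and absolutely regular with rate $m^{-a}$, $a>1$, and their continuous components may be arbitrarily dependent. We obtain the invariance principle for the empirical process when $k=o(\log^3n/(\log\log n)^6)$. For the rank order process we also exclude ties and assume Hölder continuous partial derivatives. This growth condition is only shown to be sufficient.

The letters $C,c$ denote positive constants, which are absolute in Sections 2 and 3. The inequalities of Bernstein and Dudley and Gaussian concentration are used in their standard forms, cf. [5].

**2. A coupling theorem for classes of small width.** For vectors of length about $N^{1/2}$ in $\mathbb R^N$, the Euclidean couplings of Yurinskii [22] and Zhai [23] require $n$ to exceed at least $N^2$. The next lemma does better for a norm with few facets. The use of Hermite expansions and hypercontractivity in its proof follows Bonis [4].

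LEMMA 2.1. *Let $\xi_1,\dots,\xi_n$ be independent centered vectors in $\mathbb R^N$ with $|\xi_j|\le b$ and covariance matrices at most the identity. Let $\|x\|=\max_{v\in\mathcal V}|\langle v,x\rangle|$, where $\mathcal V$ consists of at most $e^q$ vectors of length at most $1$, $q\ge2$. If $qb^2\le n$, then $S=n^{-1/2}\sum\xi_j$ can be coupled with a centered normal vector $Z$ of the same covariance so that*

$$E\|S-Z\|\le Cq^{1/2}(qb^2/n)^{1/6}.\tag{2.1}$$

PROOF. By the Kantorovich–Rubinstein theorem it suffices to bound $|E\phi(S)-E\phi(Z)|$ when $|\phi(x)-\phi(y)|\le\|x-y\|$. Let $\sigma=(qb^2/n)^{1/6}\le1$, let $\zeta$ be standard normal in $\mathbb R^N$, and put $\phi_\sigma(x)=E\phi(x+\sigma\zeta)$. Then $|\phi_\sigma-\phi|\le C\sigma q^{1/2}$.

Write $\exp(\langle\zeta,y\rangle-|y|^2/2)=\sum_{m\ge0}h_m(\zeta,y)$. Here $h_m$ belongs to the $m$th Wiener chaos, is homogeneous of degree $m$ in $y$, and satisfies $Eh_m(\zeta,y)h_m(\zeta,y')=\langle y,y'\rangle^m/m!$.

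Let $n'\ge n$, and let $\eta$ be centered, with $|\eta|^2\le2b^2/n'$ and covariance at most $1/n'$ times the identity. Differentiating $\phi_\sigma(x+u\eta)$ in $u$, shifting the Gaussian density and integrating over $0\le u\le1$, we get

$$E\phi_\sigma(x+\eta)-\phi_\sigma(x)=\sum_{m\ge0}\frac{E\langle\nabla\phi(x+\sigma\zeta),A_m(\zeta)\rangle}{m+1},\qquad A_m=\sigma^{-m}E_\eta[\eta\,h_m(\zeta,\eta)].\tag{2.2}$$

We have $A_0=0$, and $A_1$ depends only on the covariance of $\eta$. For $m\ge2$, $v\in\mathcal V$ and an independent copy $\eta'$,

$$m!\,\sigma^{2m}E\langle v,A_m\rangle^2=E\langle v,\eta\rangle\langle v,\eta'\rangle\langle\eta,\eta'\rangle^m\le E\langle v,\eta\rangle^2|\langle\eta,\eta'\rangle|^m\le\frac1{n'^2}\Big(\frac{2b^2}{n'}\Big)^{m-1}.$$

The last step uses $E_{\eta'}\langle\eta,\eta'\rangle^2\le|\eta|^2/n'$. On the $m$th chaos $\|Y\|_q\le(q-1)^{m/2}\|Y\|_2$ (cf. [15], Chapter 5), and $E\|A_m\|\le e\max_v\|\langle v,A_m\rangle\|_q$. Since $qb^2=\sigma^6n$,

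$$\sum_{m\ge2}E\|A_m\|\le\frac{eq^{1/2}}{\sigma n'}\sum_{m\ge2}\frac{(2\sigma^4n/n')^{(m-1)/2}}{(m!)^{1/2}}\le\frac{C\sigma q^{1/2}}{n'}\Big(\frac n{n'}\Big)^{1/2}.\tag{2.3}$$

As $|\langle\nabla\phi,y\rangle|\le\|y\|$ almost everywhere, (2.3) bounds the terms $m\ge2$ of (2.2).

Consider a normalized sum of $n'$ vectors satisfying the assumptions. Replace its summands $\xi_j$, one at a time, by $2^{-1/2}(\xi_j+\xi_j')$, where $\xi_j'$ is an independent copy. By (2.2) and (2.3), $E\phi_\sigma$ changes in total by at most $C\sigma q^{1/2}(n/n')^{1/2}$. The result is a normalized sum of $2n'$ vectors satisfying the same assumptions. Take $n'=n,2n,4n,\dots$. The errors add up to at most $C\sigma q^{1/2}$, and the sums converge in law to $Z$ with bounded second moments. This proves (2.1). □

Let $U_1,\dots,U_n$ be i.i.d. with law $P$, and put $V_n(s,f)=n^{-1/2}\sum_{j\le ns}(f(U_j)-Pf)$. Let $V_0$ be the centered Gaussian process with covariance $(s\wedge s')\operatorname{cov}_P(f,f')$.

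THEOREM 2.2. *Let $\mathcal F$ be a finite class of functions bounded by $M$, each within $L^2(P)$-distance $\delta\le M/2$ of one linear space of dimension $N\ge1$. Let $q\ge2+\log\#\mathcal F+\log(M/\delta)$. If*

$$n\ge Nq(M/\delta)^{16},\tag{2.4}$$

*then there is a coupling with*

$$E\sup_{0\le s\le1}\max_{f\in\mathcal F}|V_n(s,f)-V_0(s,f)|\le C\delta q^{1/2}.\tag{2.5}$$

PROOF. We may take $M=1$. Let $\psi=(\psi_1,\dots,\psi_N)$ be an orthonormal basis of the space and let $\Omega=\{|\psi|^2\le N\delta^{-2}\}$. By Markov's inequality $P(\Omega^c)\le\delta^2$. If $v_f$ is the coefficient vector of the projection of $f$, then

$$f=\langle v_f,\psi1_\Omega\rangle+g_f,\qquad|v_f|\le1,\quad Pg_f^2\le2\delta^2,\quad|g_f|\le2N^{1/2}/\delta.$$

Divide the sample into $\lceil\delta^{-2}\rceil$ consecutive blocks of nearly equal length. In each block apply Lemma 2.1 to the centered vectors $\psi1_\Omega(U_j)$, with $b=2N^{1/2}/\delta$ and $\mathcal V=\{v_f\}$, independently for different blocks. The resulting normal vectors, suitably scaled, have the law of the block increments of $V_0(\cdot,\psi1_\Omega)$. We complete them to $V_0$ by conditioning.

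At the ends of the blocks, the expected maximal error for the functions $\langle v_f,\psi1_\Omega\rangle$ is at most

$$C\delta^{-1}q^{1/2}(qN\delta^{-4}/n)^{1/6}\le C\delta q^{1/2}.$$

By Bernstein's inequality the $g_f$ contribute at these times at most $C(\delta q^{1/2}+qN^{1/2}\delta^{-1}n^{-1/2})$ to either process. By its maximal form, the oscillations within blocks for $f\in\mathcal F$ contribute at most $C(\delta q^{1/2}+qn^{-1/2})$. In view of (2.4) both bounds are at most $C\delta q^{1/2}$. □

**3. The threshold in the uniform metric.** In this section and the next the observations are i.i.d. with independent continuous components. After a transformation they are uniform vectors $U_j=(U_{j1},\dots,U_{jk})$ in $[0,1]^k$. Let $R_j$ be the vector of componentwise ranks of $U_j$ and let $\pi(t)=\prod t_i$. Define

$$V_n(s,t)=n^{-1/2}\sum_{j\le ns}\{I(U_j\le t)-\pi(t)\},\qquad L_n(s,t)=n^{-1/2}\sum_{j\le ns}\Big\{I\Big(\frac{R_j}{n+1}\le t\Big)-\pi(t)\Big\}.\tag{3.1}$$

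We divide the ranks by $n+1$, rather than by $n$ as in [20], to keep the weighted norms of Section 4 finite.

Let $V_0$ be the continuous Gaussian process of Section 2, indexed by the boxes $[0,t]$. Let $t^{(i)}$ have $i$th coordinate $t_i$ and all others equal to $1$. The counterpart of $L_n$ is $L_0=\Lambda V_0$, where

$$\Lambda f(s,t)=f(s,t)-s\sum_{i=1}^k\Big(\prod_{h\ne i}t_h\Big)f(1,t^{(i)}).\tag{3.2}$$

From now on $X$ stands for either $V$ or $L$, and $\|\cdot\|$ is the supremum norm. Setting some $t_i$ equal to $1$ gives the processes of lower dimension. Hence upper bounds for coupling errors pass to smaller $k$, and lower bounds pass to larger $k$.

We collect some standard estimates. The boxes $[0,t]$ have VC dimension $k$. By Haussler [13], their $L^2$ covering numbers at radius $\varepsilon\le\frac12$ are at most $\varepsilon^{-Ck}$ under every law. Let $\omega_\varepsilon(f)$ be the supremum of $|f(s,t)-f(s,t')|$ over all $s$ and all pairs of boxes whose symmetric difference has volume at most $\varepsilon^2$. The maximal inequality for VC type classes ([8], Corollary 5.1), Lévy's inequality after symmetrization, and Dudley's bound give $E\|V_n\|\le Ck^{1/2}$ for $k\le n$, and

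$$E\omega_\varepsilon(V_n)+E\omega_\varepsilon(V_0)\le C\varepsilon(k\log1/\varepsilon)^{1/2}\qquad\text{if } k\log(1/\varepsilon)\le n\varepsilon^2.\tag{3.3}$$

The variable $V_0(s,t)$ is the white noise integral of $1_{[0,s]}\otimes(1_{[0,t]}-\pi(t))$, and its variance is $w(s,t)=s\pi(t)(1-\pi(t))$. The operator $\Lambda$ subtracts from this integrand its orthogonal projection on the sums of functions of one space coordinate. Therefore Dudley's bound yields, for both limits,

$$E\sup_{w\le\varepsilon^2}|X_0|\le C\varepsilon(k\log1/\varepsilon)^{1/2},\qquad0<\varepsilon\le\tfrac12.\tag{3.4}$$

In particular $E\|X_0\|\le Ck^{1/2}$.

LEMMA 3.1. *Let $n\ge2$. If $k\le n$, then $E\|L_n\|\le Ck^{1/2}$. If $k\le n^{1/4}$, then $E\|L_n-\Lambda V_n\|\le Ck^2n^{-1/4}\log n$.*

PROOF. Let $F_{ni}$ be the $i$th marginal empirical df. Put $\tau_i=\min([(n+1)t_i],n)/n$, and let $\hat t_i$ be the $n\tau_i$th order statistic of the $i$th components, with $\hat t_i=0$ if $\tau_i=0$. Then $F_{ni}(\hat t_i)=\tau_i$, $|\tau_i-t_i|\le1/n$, and, as in [20],

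$$L_n(s,t)=V_n(s,\hat t)+[ns]n^{-1/2}(\pi(\hat t)-\pi(t)).\tag{3.5}$$

Permute the $k$ columns of the sample independently at random. The law of the sample is unchanged, and the conditional mean of the new empirical df is $\prod F_{ni}(u_i)$. By Jensen's inequality,

$$n^{1/2}E\sup_u\Big|\prod F_{ni}(u_i)-\pi(u)\Big|\le E\|V_n\|.$$

Together with (3.5) and $|\pi(\tau)-\pi(t)|\le k/n$, this proves the first claim.

For the second we may take $n$ large. By the Dvoretzky–Kiefer–Wolfowitz inequality, outside an event of probability $2kn^{-2}$,

$$\max_i\sup_u|F_{ni}(u)-u|\le(n^{-1}\log n)^{1/2}.\tag{3.6}$$

Then $\sum|\hat t_i-t_i|\le\varepsilon^2:=2k(n^{-1}\log n)^{1/2}$. Expand $\pi$ to first order in (3.5), and use

$$n^{1/2}(\hat t_i-t_i)=-V_n(1,\hat t^{(i)})+O(n^{-1/2}).$$

We obtain $\|L_n-\Lambda V_n\|\le(k+1)\omega_\varepsilon(V_n)+n^{1/2}\varepsilon^4+Ckn^{-1/2}$. On the exceptional event the norm is at most $(k+2)n^{1/2}$. Now apply (3.3). □

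The next lemma bounds the Kolmogorov widths of the class of boxes. Truncation of a tensor basis by product weights is a standard device in tractability theory, cf. [18]. The number $2$ in the threshold comes from the inequality $t^2+2t(1-t)\le1$.

LEMMA 3.2. *There are absolute constants $\eta_0>0$ and $C_0\ge1$ with the following property. Let $0<\eta\le\eta_0$, $K\ge1$ and*

$$\theta=\frac{\log2}{\log(C_0\eta^{-1}\log^2\eta)}.$$

*Then some subspace of $L^2[0,1]^k$ of dimension at most $Ke^{3k\eta}$ has squared distance at most $K^{-\theta}e^{2k\eta}$ from every $1_{[0,t]}$.*

PROOF. First let $k=1$. Let $h$ be the normalized Haar function on the $m$th dyadic interval of length $2^{-l}$, $l\ge0$, counted from the right end of $[0,1]$. Put $d_h=m(l+1)$ and give $h$ the weight $a_h=\eta d_h^{-2}$. Then $\sum a_h\le3\eta$. The constant function gets weight $1$.

Let $y=1-t$ and $c_h=\langle1_{[0,t]},h\rangle$, so that $\sum c_h^2=ty$. At level $l$ only the coefficient with $m=\lceil2^ly\rceil$ can be nonzero, and its square is at most $\min(2^ly^2,2^{-l})$. We claim that

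$$\Psi(t):=t^2+\sum_hc_h^2a_h^{-\theta}\le1+2\eta.\tag{3.7}$$

We take $\eta_0$ so small that $\theta\le\frac14$. For $0<y\le\frac12$, summation over the levels gives $\sum c_h^2d_h^{1/2}\le Cty|\log y|^{1/2}$. By Jensen's inequality, for a suitable $C_0$,

$$\sum c_h^2d_h^{2\theta}\le ty(C_0\log^2y)^\theta,\qquad\text{hence}\qquad\Psi(t)\le t^2+2ty\Big(\frac{\log y}{\log\eta}\Big)^{2\theta}.$$

This is at most $1$ if $y\ge\eta$. If $y<\eta$ it is at most $1+2\eta$, because $y|\log y|\le\eta|\log\eta|$. For $y>\frac12$ we use $\sum c_h^2d_h^{1/2}\le C$, $\sum c_h^2\le\frac14$ and $\eta^{-\theta}\le2$. Hölder's inequality gives $\Psi(t)\le\frac14+\frac12(4C)^{4\theta}$, which is at most $1$ if $\eta_0$ is small. This proves (3.7).

For general $k$, retain the tensor products whose weights have product at least $1/K$. There are at most $K(1+3\eta)^k$ of them. The squares of the remaining coefficients of $1_{[0,t]}$ sum to at most $K^{-\theta}\prod\Psi(t_i)$. □

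For the rest of the section put

$$\ell=\log\frac{k}{\log n},\qquad p=\frac{\log n}{\ell},\tag{3.8}$$

and let $\ell_0$ be a sufficiently large absolute constant. If $n\ge3$, $k\le n$ and $\ell\ge\ell_0$, then $p\ge1$ and $k/p=\ell e^\ell$.

LEMMA 3.3. *Let $n\ge3$, $k\le n$ and $\ell\ge\ell_0$. There is a finite set $T\subset[0,1]^k$, on which each coordinate takes at most one value other than $1$, such that for every function $f$ on $T$*

$$P\Big(\max_{t\in T}|X_0(1,t)-f(t)|\le c\,k^{1/2}2^{-p/2}p^{-1/4}\exp(-Cpe^{-\ell/2})\Big)\le e^{-2nk}.\tag{3.9}$$

PROOF. Put $m=\lceil p\rceil$, $b=\lceil(km)^{1/2}\rceil$, $d=[k/2b]$ and $y=m/2b$. Call the first $k_1=[k/2]$ coordinates free, and form $b$ disjoint groups of $d$ coordinates from the others.

For a set $B$ of free coordinates and $a\in\{1,\dots,d\}^b$, define a point $t$ as follows. Let $t_i=1-1/k$ for $i\in B$. Let $t_i=1-y$ for the $a_l$th coordinate of group $l$, $1\le l\le b$. Let $t_i=1$ otherwise. The set $T$ consists of all these points.

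If $t_i<1$, write $I(u_i\le t_i)=t_i(1+\kappa_i\chi_i(u_i))$, where $\kappa_i^2=(1-t_i)/t_i$ and $\chi_i$ has mean $0$ and variance $1$. Products of distinct $\chi_i$ are orthonormal. Hence on $T$

$$V_0(1,t)=\pi(t)\sum_{\emptyset\ne S\subset\{i:\,t_i<1\}}g_S\prod_{i\in S}\kappa_i$$

with independent standard normal $g_S$. For $L_0$ the terms with $\#S=1$ are omitted.

Retain only the sets $S$ made up of one free coordinate $i$ and one coordinate from each of $m$ groups. For fixed $i$ and a fixed set $G$ of $m$ groups, the $g_S$ form an array indexed by $\{1,\dots,d\}^G$. Retain only its orthogonal projection on the arrays whose sums in each index vanish. What is left is

$$Y(B,a)=(1-1/k)^{\#B}(k-1)^{-1/2}\sum_{i\in B}H_i(a),$$

where the $H_i$ are independent Gaussian processes with covariance

$$y^m(1-y)^{2b-m}\sum_{\#G=m}\prod_{l\in G}\{I(a_l=a_l')-1/d\}.\tag{3.10}$$

The process $Y$ is independent of $X_0(1,\cdot)-Y$. By Anderson's inequality [1], a centered Gaussian measure gives a symmetric convex set at least the mass of any of its translates. It is therefore enough to prove (3.9) for $\max|Y|$.

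Give $\{1,\dots,d\}^b$ the uniform law. The kernel (3.10) is a multiple of the kernel of an orthogonal projection of rank $D=\binom bm(d-1)^m$. Its diagonal is constant and equal to

$$\sigma^2=\binom bmy^m(1-y)^{2b-m}(1-1/d)^m.$$

Thus $H_i=\sigma D^{-1/2}\sum_{r\le D}\zeta_{ir}e_r$, with orthonormal $e_r$ and independent standard normal $\zeta_{ir}$.

Put $F=\sum_{i\le k_1}\|H_i\|_{L^1}$. For each $a$, choose $B$ to be the set of positive or the set of negative terms $H_i(a)$, and then average over $a$. This shows that $\max|Y|\ge F/(4k^{1/2})$. We have $EF=k_1\sigma(2/\pi)^{1/2}$, and as a function of $(\zeta_{ir})$, $F$ has Lipschitz constant at most $\sigma(k_1/D)^{1/2}$. Gaussian concentration gives

$$P(\max|Y|\le k^{1/2}\sigma/32)\le P(F\le EF/2)\le e^{-kD/40}.$$

It remains to estimate $D$ and $\sigma$. Since $k/m\ge\ell e^\ell/2$, for large $\ell_0$ we have $b(d-1)\ge k/4$ and

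$$D\ge(k/4m)^m\ge(\ell/8)^me^{p\ell}\ge80n.$$

The binomial law with parameters $2b$ and $y$ has mode $m$ and variance at most $m$. Its mass at $m$ is thus at least $cm^{-1/2}$. Also $\binom bm/\binom{2b}m\ge2^{-m}(1-m/b)^m$, and $m/b+1/d\le Ce^{-\ell/2}$. Hence $\sigma^2\ge cp^{-1/2}2^{-p}\exp(-Cpe^{-\ell/2})$. □

THEOREM 3.4. *Let $n\ge3$ and $e^{\ell_0}\log n\le k\le n$, and put $\rho=\log(2p)+p\ell^{-1}\log\ell$. For each of the processes (3.1) there is a coupling with*

$$E\|X_n-X_0\|\le k^{1/2}2^{-p/2}e^{C\rho},\tag{3.11}$$

*and every coupling satisfies*

$$P(\|X_n-X_0\|\ge k^{1/2}2^{-p/2}e^{-C\rho})\ge1-e^{-nk}.\tag{3.12}$$

PROOF. The restriction of $X_n(1,\cdot)$ to the set $T$ of Lemma 3.3 is determined by an $n\times k$ matrix of zeros and ones. So it has at most $2^{nk}$ possible values. Summing (3.9) over these values gives (3.12).

We turn to (3.11). If $p$ is below an absolute constant $p_0$, any coupling will do, since $E\|X_n\|+E\|X_0\|\le Ck^{1/2}$. Let $p\ge p_0$. We have $\log k\le2\ell+p$ and $\log n=p\ell$. Hence, for large $\ell_0$ and $p_0$,

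$$k^{30}2^{30p}\le n.\tag{3.13}$$

Apply Lemma 3.2 with $\eta=e^{-\ell}\ell^{-2}$ and $K=nk^{-20}2^{-20p}$. Then

$$k\eta=p/\ell,\qquad\ell\le\theta^{-1}\log2\le\ell+C\log\ell,\qquad p\ell-C(p+\ell)\le\log K\le p\ell.$$

So $\delta^2=K^{-\theta}e^{2k\eta}$ satisfies

$$2^{-p}\le\delta^2\le2^{-p}\exp\{C(1+p\ell^{-1}\log\ell)\}\le\tfrac14.$$

Let $\mathcal F$ consist of a $\delta$-net of at most $\delta^{-Ck}$ boxes, together with the functions $kI(u_i\le\tau)$, where $i\le k$ and $\tau\in[0,1]$ is a multiple of $\delta^2k^{-4}$. Adjoin the latter functions to the space of Lemma 3.2. Its dimension is then

$$N\le Ke^{3p/\ell}+2k^52^p\le2^{p+1}K.$$

With $M=k$ and $q=Ckp$ we have $Nq(M/\delta)^{16}\le Cp2^{9p}k^{17}K\le n$. Thus Theorem 2.2 applies. Using (3.3) with $\varepsilon=\delta$ and with $\varepsilon=\delta k^{-2}$, we obtain

$$E\|V_n-V_0\|+kE\max_i\sup_t|(V_n-V_0)(1,t^{(i)})|\le C\delta(kp)^{1/2}.$$

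This proves (3.11) for $V$. The left side also bounds $E\|\Lambda V_n-L_0\|$. By Lemma 3.1 and (3.13), $E\|L_n-\Lambda V_n\|\le C\delta$. So (3.11) holds for $L$ as well. □

THEOREM 3.5. *Let $k_n^*=2^{\sqrt{\log_2n}}$. There is an absolute constant $A$ such that the following holds for each of the processes (3.1) as $n\to\infty$.*

a) *If $k\le k_n^*(\log n)^{-A}$, there are couplings with $E\|X_n-X_0\|\to0$.*

b) *If $k\ge k_n^*(\log n)^A$, then $\|X_n-X_0\|\to\infty$ in probability for all couplings.*

PROOF. By monotonicity in $k$ it suffices to take $k=[k_n^*(\log n)^x]$ with $x=\pm A$. Since $(\log k_n^*)^2=\log2\cdot\log n$,

$$\ell=\log k_n^*+(x-1)\log\log n+o(1),\qquad p\log2=\log k_n^*-(x-1)\log\log n+o(1).$$

Hence $k2^{-p}=(\log n)^{2x-1+o(1)}$. For large $n$ we have $\rho\le C\log\log n$, with $C$ independent of $x$. Apply Theorem 3.4 and take $A$ large. □

REMARK 3.1.

a) For $k\le n$ and $k\to\infty$, Theorem 3.4 and monotonicity show that a coupling with expected error $o(k^{1/2})$ exists if and only if $k=n^{o(1)}$. When $k$ is a fixed power of $n$, no coupling improves on independent copies by more than a constant factor.

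b) In case b) of Theorem 3.5 the failure is witnessed by a functional with Lipschitz constant $1$. Take the uniform distance on $\{1\}\times T$ to the finite set of possible restrictions of $X_n$. It vanishes at $X_n$ and tends to infinity in probability at $X_0$.

c) For $V_n$, both theorems remain true for i.i.d. observations whose density on $[0,1]^k$ lies between two fixed positive constants, on which the other constants then depend. The upper bound on the density changes the $L^2$ distances by a bounded factor. By the lower bound, the Gaussian limit is the sum of a fixed multiple of the present $V_0$ and an independent process, so Lemma 3.3 still applies.

**4. The threshold in weighted metrics.** Fix $0<\nu<\frac12$. The weights of [20], Remarks 3.1 b) and 3.3 b), lead to the norm

$$\|f\|_\nu=\sup_{w(s,t)>0}\frac{|f(s,t)|}{w(s,t)^\nu},\qquad w(s,t)=s\pi(t)(1-\pi(t)).$$

For $0<c<b$ put $J(c,b)=b-c-c\log(b/c)$. This function increases in $b$, and decreases in $c$ from $b$ to $0$. So there is a unique $c_\nu\in(0,1/(2\nu))$ with

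$$J\Big(c_\nu,\frac1{2\nu}\Big)=1.\tag{4.1}$$

For example, $c_{1/4}\approx0.373$. The threshold below is determined by the smallest box containing an observation. The role of this box for fixed $k$ is known from Einmahl and Mason [12].

THEOREM 4.1. *For each of the processes (3.1) the following holds.*

a) *If $\limsup k/\log n<c_\nu$, there are couplings with $\|X_n-X_0\|_\nu\to0$ in probability.*

b) *If $\liminf k/\log n>c_\nu$, then $\|X_n-X_0\|_\nu\to\infty$ in probability for all couplings.*

PROOF. Monotonicity in $k$ also holds for $\|\cdot\|_\nu$. So let $k=[c\log n]$, with $0<c<c_\nu$ in a) and $c_\nu<c<1/(2\nu)$ in b). Write $Z_j=U_j$ if $X=V$, and $Z_j=R_j/(n+1)$ if $X=L$. Summing (3.4) over dyadic $\varepsilon$ gives, for each $\gamma>0$,

$$E\|X_0\|_\nu\le Ck^{1/2},\qquad E\sup_{0<w\le n^{-\gamma}}|X_0|w^{-\nu}\to0.\tag{4.2}$$

a) Apply (3.11) in dimension $[C_1\log n]$ with $C_1$ large, and restrict to dimension $k$. This gives a coupling with $E\|X_n-X_0\|\le n^{-\gamma}$ for some $\gamma\in(0,1)$ and all large $n$. It settles the region $w\ge n^{-\gamma}$. By (4.2) it remains to show that $X_nw^{-\nu}$ is uniformly small on $w<n^{-\gamma}$. Choose $b$ with $\max(1,c)<b<1/(2\nu)$ and $J(c,b)>1$.

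The count in $L_n(s,t)$ is the size of the intersection of $\{1,\dots,[ns]\}$ with $k$ independent uniform subsets of $\{1,\dots,n\}$ of sizes $n\tau_i$. Let $N_i$ be the size after $i$ intersections. Hoeffding's comparison of sampling with and without replacement ([14], Theorem 4) gives

$$E(z^{N_i}\mid N_{i-1})\le(1-\tau_i+\tau_iz)^{N_{i-1}},\qquad z>0.$$

By iteration, the exponential moments of $N_k$ are at most those of the binomial law with parameters $[ns]$ and $\pi(\tau)$. So Bernstein's inequality holds for the counts in both processes.

Apply it at the $(n+1)^{k+1}$ points of the grid of mesh $1/n$. For $V_n$ we pass to other points by monotonicity. In both cases rounding changes $\pi(t)$ by at most $k/n$. With probability tending to one, for all $(s,t)$,

$$|X_n(s,t)|\le C(w^{1/2}\log n+n^{-1/2}\log^2n).$$

Since $b\nu<\frac12$, this settles the region $n^{-b}\le w<n^{-\gamma}$.

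Next let $w<n^{-b}$ and $\pi(t)\le\frac12$. The index $j$ can be counted in (3.1) only if $(j/n)\pi(Z_j)<2n^{-b}$. The components of $Z_j$ are independent, and $EZ_{ji}^{-\vartheta}\le(1-\vartheta)^{-1}$ for $0<\vartheta<1$. For the ranks this follows from $R_{ji}/(n+1)=E(U_{ji}\mid R_{ji})$ and convexity. With $\vartheta=1-c/b$, the expected number of such $j$ is at most

$$\sum_{j\le n}(2n^{1-b}/j)^\vartheta(1-\vartheta)^{-k}\le Cn^{1-J(c,b)}\to0.$$

Finally let $w<n^{-b}$ and $\pi(t)>\frac12$. An index $j\le ns$ can fail to be counted only if $(j/n)(1-Z_{ji})<2n^{-b}$ for some $i$. The expected number of such pairs $(i,j)$ is at most $Ckn^{1-b}\log n\to0$.

Thus, with probability tending to one, $|X_n|\le2n^{1/2}w$ throughout $w<n^{-b}$. There $|X_n|w^{-\nu}\le2n^{1/2-b(1-\nu)}\to0$.

b) Choose $b>1/(2\nu)$ with $J(c,b)<1$. The variable $-\log\pi(U_j)$ has the gamma law with parameter $k$. By Stirling's formula it lies in $[b\log n,b\log n+1]$ with probability $n^{-J(c,b)+o(1)}$. So with probability tending to one this happens for some $j$. Take the first such $j$.

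Given $j$ and $\pi(U_j)$, the ratios $\log U_{ji}/\log\pi(U_j)$ are uniform on the simplex. One of them exceeds $1/(8b)$ with probability at most $k(1-1/(8b))^{k-1}\to0$. Otherwise all $U_{ji}$ are at least $n^{-1/4}$. Then (3.6) gives $Z_{ji}\le U_{ji}(1+n^{-1/5})$, and so $\pi(Z_j)\le2n^{-b}$ for large $n$.

Evaluation at $(s,t)=(1,Z_j)$ now shows that $\|X_n\|_\nu\ge\frac14n^{b\nu-1/2}$ with probability tending to one. Since $b\nu>\frac12$, the assertion follows from (4.2). □

**5. Nonstationary and dependent observations.** For each $n$ let there be $n$ observations in $\mathbb R^k$ with continuous marginal df's. As in [20], transform the $i$th components by the average of their df's. Call the resulting vectors $U_j$, and let $H_j$ be the df of $U_j$. The average law of the $U_j$ has uniform marginals. Define $V_n$ and $L_n$ by (3.1), with $H_j(t)$ in place of $\pi(t)$.

ASSUMPTION A. For fixed $a>1$ and $\beta_0$, the coefficients of absolute regularity of all rows satisfy $\beta(m)\le\beta_0m^{-a}$, $m\ge1$.

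ASSUMPTION B. Almost surely there are no ties in any component. The function $n^{-1}\sum_{j\le ns}H_j(t)$ has partial derivatives $l_i(s,t)$ in $t_i$, and for fixed $K,\alpha>0$,

$$|l_i(s,t)-l_i(s,t')|\le K\Big(\sum_h|t_h-t_h'|\Big)^\alpha.$$

Without a product structure Lemma 3.2 is not available. Its replacement balances a covering argument against Chebyshev approximation. For Boolean functions this balance, with the same exponent, occurs in Lokam [16] and in Diakonikolas, Kane and Ren [11].

LEMMA 5.1. *Let $P$ be a law on $[0,1]^k$ with uniform marginals, and let $0<\delta\le\frac12$. There is a finite family of functions bounded by $1$ which approximates every $1_{[0,t]}$ within $3\delta$ in $L^1(P)$, and whose span has dimension at most $\exp\{Ck^{1/3}\log^2(k/\delta)\}$.*

PROOF. Let $m=\lceil k/\delta\rceil$. Round $t$ down to the grid of mesh $1/m$, at a cost of at most $\delta$. Rounding the argument $u$ up then leaves $I(u\le t)$ unchanged. So we may suppose that $P$ is carried by the grid. For grid points $t,\tau$ put

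$$e(u,\tau)=\#\{i:u_i>\tau_i\},\qquad h=\lceil k^{2/3}\rceil+1,\qquad B(t,\tau)=\{u\le t:e(u,\tau)>h\}.$$

There are at most $(m+1)^{2k}$ sets $B(t,\tau)$. By random sampling from $P$, some set $S$ of at most $m^C$ grid points meets all those of probability greater than $\delta$.

Fix $t$ and start with $\tau=0$. Suppose $S'=S\cap B(t,\tau)$ is not empty. Draw $b+1$ independent uniform points from $S'$, where $b=\lceil2k/h\rceil$. In a given coordinate the last point strictly exceeds all the others with probability at most $1/(b+1)$. It therefore does so in more than $h$ coordinates with probability less than $\frac12$. Hence there are $b$ points of $S'$ such that replacing $\tau$ by its coordinatewise maximum with them reduces $\#S'$ by more than half.

After at most $C\log m$ such steps $S'$ is empty. Then $\tau\le t$ and $P(B(t,\tau))\le\delta$. Moreover $\tau$ is a maximum of at most $Ck^{1/3}\log m$ points of $S$. So at most $\exp(Ck^{1/3}\log^2m)$ values of $\tau$ occur.

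A rescaled Chebyshev polynomial $Q$ of degree $d\le Ch^{1/2}\log(2/\delta)$ satisfies $Q(0)=1$ and $|Q|\le\delta$ on $[1,h]$. Put

$$f_t(u)=I(e(u,\tau)\le h)\,Q(e(u,t)).$$

Since $e(u,t)\le e(u,\tau)$, we have $|f_t|\le1$, and $|f_t-1_{[0,t]}|\le\delta$ outside $B(t,\tau)$. The function $Q(e(u,t))$ is a polynomial of degree at most $d$ in the $k(m+1)$ indicators $I(u_i>r/m)$. For fixed $\tau$ the $f_t$ thus span at most $(1+k(m+1))^d$ dimensions. Multiplying by the number of values of $\tau$ gives the bound. □

THEOREM 5.2. *Let Assumption A hold, and let $k=o(\log^3n/(\log\log n)^6)$. Let $W_n$ be the centered Gaussian process with the covariance of $V_n$. For every $D>0$ there are couplings with*

$$E\|V_n-W_n\|=O((\log n)^{-D}).\tag{5.1}$$

*If Assumption B also holds, there are couplings with*

$$\sup_{s,t}\Big|L_n(s,t)-W_n(s,t)+\sum_{i=1}^kl_i(s,t)W_n(1,t^{(i)})\Big|\to0\quad\text{in probability}.\tag{5.2}$$

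PROOF. For arrays $g=(g_1,\dots,g_n)$ of functions bounded by $2$, put

$$V_n(g)=n^{-1/2}\sum_j(g_j(U_j)-Eg_j(U_j)),\qquad|g|_1=n^{-1}\sum_jE|g_j(U_j)|,$$

and extend $W_n$ correspondingly. The covariance of the terms $j$ and $j+m$ is at most $C\min(E|g_j(U_j)|,\beta(m))$ in absolute value, where $\beta(0)=1$. With $2\kappa=1-1/a$ it follows that

$$n^{-1}\sum_{j,j'}|\operatorname{cov}(g_j(U_j),g_{j'}(U_{j'}))|\le C|g|_1^{2\kappa}.\tag{5.3}$$

Divide the sample into alternating long and short blocks, of lengths $b=[n^\gamma]$ and $b'=[n^{\gamma'}]$, where $1/(2a)<\gamma'<\gamma<\frac12$. By Berbee's lemma [2], the long blocks can be replaced by independent blocks with the same laws, each differing from the original with probability at most $\beta(b')$. The same holds separately for the short blocks. The expected effect on $V_n(g)$, uniformly in $g$, is at most $Cn^{1/2}\beta(b')=O(n^{-c})$.

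Apply Bernstein's inequality to the independent blocks and use (5.3). For at most $e^q$ arrays, $q\ge1$, with $|g|_1\le\varepsilon$, we get

$$E\max_g|V_n(g)|+E\max_g|W_n(g)|\le C(\varepsilon^\kappa q^{1/2}+qn^{-c}).\tag{5.4}$$

We use this with $q=Ck\log n\le C\log^4n$. Rounding $(s,t)$ down to the grid of mesh $1/n$ changes both processes by $O(n^{-c})$ in expected norm. For $V_n$ this follows from monotonicity and (5.4), and for $W_n$ from (5.3) and Dudley's bound.

On this grid replace the array $I(j\le ns)1_{[0,t]}$ by $I(j\le ns')f_t$. Here $s'=\delta[s/\delta]$, the function $f_t$ comes from Lemma 5.1 for the average law, and $\delta=(\log n)^{-(D+2)/\kappa}$. By (5.4) the cost is $O((\log n)^{-D})$. By the condition on $k$, the new arrays span a space of dimension $N=n^{o(1)}$. Choose among them a basis $g^1,\dots,g^N$ of maximal absolute determinant. By Cramer's rule all the others have coefficients in $[-1,1]$. It now suffices to couple $S=(V_n(g^r))_{r\le N}$ with $(W_n(g^r))_{r\le N}$ with expected error $N^{O(1)}n^{-c}$.

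Let $S^*$ be the corresponding sum over the independent long blocks. By the replacement above, and (5.3) for the short blocks, $E|S-S^*|\le CNn^{-c}$. After division by $(CNb)^{1/2}$, the centered sum over one long block has covariance at most the identity and length at most $Cb^{1/2}$. There are about $n/b$ such blocks. Lemma 2.1, with the coordinate vectors as $\mathcal V$, couples $S^*$ with a normal vector with error $N^{O(1)}(b^2/n)^{1/6}$.

The covariance matrices $\Sigma$ of $S$ and $\Sigma^*$ of $S^*$ differ in each entry by at most

$$C\Big(b'/b+\sum_{m\ge b'}\beta(m)\Big)=O(n^{-c}).$$

In operator norm $\|\Sigma^{1/2}-\Sigma^{*1/2}\|\le\|\Sigma-\Sigma^*\|^{1/2}$. So the two normal laws can also be coupled with error $N^{O(1)}n^{-c}$. Composing the couplings and completing $W_n$ by conditioning proves (5.1).

For (5.2), note that (5.4) gives $\|V_n\|=O_P(\log^2n)$. Hence $\sum|\hat t_i-t_i|=O_P(n^{-1/2}\log^5n)$ uniformly in $t$. By (5.4) again, the oscillation of $V_n$ over such distances is $O_P(n^{-c})$. The identity (3.5) becomes

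$$L_n(s,t)=V_n(s,\hat t)+n^{-1/2}\sum_{j\le ns}(H_j(\hat t)-H_j(t)).$$

Expand the sum as in Lemma 3.1. By Assumption B the Taylor remainder is $O_P(n^{-c})$. So, uniformly in $(s,t)$,

$$L_n(s,t)=V_n(s,t)-\sum_il_i(s,t)V_n(1,t^{(i)})+O_P(n^{-c}).$$

Since $0\le l_i\le1$, (5.1) with $D=4$ yields (5.2). □

REMARK 5.1. The model of Section 3 satisfies Assumptions A and B. By Theorem 3.5, the conclusions of Theorem 5.2 therefore cannot hold in general for $k\ge k_n^*(\log n)^A$. We have not determined where between these two growth rates the threshold for arbitrary laws lies.
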